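# A Hubbard–Stratonovich Transform for the Ising $p$-Spin Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hubbard–Stratonovich transform writes a high-temperature Ising model as a strongly log-concave mixture of product measures. It comes from a Gaussian integral and has been available only for quadratic Hamiltonians. We show that the mixed $p$-spin Hamiltonian $H$ has such a transform too. At every temperature, with high probability, there is a strongly convex $U:\mathbb R^n\to\mathbb R$ of condition number at most $3$ such that
$$e^{H(x)}=\int e^{\langle y,x\rangle-U(y)}\,dy$$
holds exactly for all $x\in\{\pm1\}^n$. For the pure model at inverse temperature $\beta$, the best possible variance parameter of the field $y$ has order $\beta^{2/p}+\beta$.

At high temperature, the $p$-spin measure is therefore a strongly log-concave mixture of product measures. We deduce a dimension-free Gaussian isoperimetric inequality, and rapid mixing of $p$-spin models at fixed magnetization or on the bases of a matroid. We also obtain a Restricted Gaussian Dynamics for the full Hamiltonian, whose steps run in polylogarithmic parallel time.

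## 1 Introduction

A standard way to sample from a Gibbs measure, or to analyze it, is to add auxiliary variables given which the interaction disappears. For quadratic Hamiltonians this is done by the Hubbard–Stratonovich transform [Hub59]: for $J\succ0$,
$$e^{\frac12\langle x,Jx\rangle}\propto\int_{\mathbb R^n}e^{\langle y,x\rangle-\frac12\langle y,J^{-1}y\rangle}\,dy .$$
Given the field $y$, the spins $x\in\{\pm1\}^n$ are independent. If $\|J\|_{\rm op}<1$, the marginal law of $y$ is strongly log-concave. These two facts underlie the log-Sobolev inequality of Bauerschmidt and Bodineau [BB19]. They also underlie Restricted Gaussian Dynamics (RGD), which resamples $y$ and $x$ in turn and is a parallel sampler of polylogarithmic depth [CE22, CLYZ25].

We study the Ising mixed $p$-spin model
$$H(x)=\sum_{p=2}^P H_p(x),\qquad H_p(x)=\frac{\beta_p\sqrt{p!}}{n^{(p-1)/2}}\sum_{|S|=p}G_S\prod_{i\in S}x_i,\qquad \mu(x)\propto e^{H(x)+\langle h,x\rangle}.\tag{1}$$
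Here $\beta_p\ge0$, the $G_S$ are independent standard Gaussians, and $h\in\mathbb R^n$ is arbitrary.

The lack of a transform for $P\ge3$ shapes the recent parallel sampler of Anari, Das and Haqi [ADH26]. They pass to blocks of about $n^{2/3}$ spins, on which $H$ is nearly quadratic. They run RGD on the quadratic part and remove the remainder by rejection. Lee [Lee23], whose algorithm they improve, describes the log-concave decomposition as specific to the Ising model.

There is a classical reason to expect this. By Marcinkiewicz's theorem [Mar39], the exponential of a polynomial of degree at least $3$ is not the Laplace transform of a positive measure on any open set. A spin system, however, needs the identity at only $2^n$ points. This leads to our question:

> *Is the $p$-spin measure a strongly log-concave mixture of product measures?*

Every measure on the cube is a mixture of point masses, so the content of the question lies in the convexity. We quantify it as follows.

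**Definition 1.1.** A *$\lambda$-transform* of $H:\{\pm1\}^n\to\mathbb R$ is a function $U:\mathbb R^n\to\mathbb R$ such that $U(y)-\|y\|^2/(2\lambda)$ is convex and
$$e^{H(x)}=\int_{\mathbb R^n}e^{\langle y,x\rangle-U(y)}\,dy\qquad\text{for all }x\in\{\pm1\}^n.\tag{2}$$
We write $\lambda_\star(H)$ for the infimum of the $\lambda$ for which one exists.

If $\lambda<1$, a $\lambda$-transform makes $\mu$ a $(\lambda^{-1}-1)$-strongly log-concave mixture of product measures, for every $h$ (Lemma 2.3).

### 1.1 Our Contributions

Our main result answers the question positively. For an absolute constant $C_0$ fixed in Section 3, put
$$\mathfrak L(\beta)=\max_{p}\ \max\{C_0^2\beta_p^{2/p},\ C_0^p\beta_p\}.$$

**Theorem 1.2** (Exact transform, informal version of Theorem 3.1). *At every temperature, with probability at least $1-e^{-n}$, the Hamiltonian (1) has for each $\lambda\ge\mathfrak L(\beta)$ a $\lambda$-transform satisfying*
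$$\lambda^{-1}I\preceq\nabla^2U\preceq3\lambda^{-1}I.$$
*In particular, if $\beta_p<C_0^{-p}$ for all $p$, then $\mu$ is a strongly log-concave mixture of product measures for every $h$, with a constant independent of $n$.*

The proof is deterministic, and the disorder enters only through the injective norms of its tensors. The quadratic part can also be handled separately. In the normalization (1), the range of [BB19] for the Sherrington–Kirkpatrick model is $\sqrt2\beta_2<1/4$. All of this range remains available after adding small higher-order terms (Remark 3.6).

The exponent $2/p$ and the exponential dependence on $p$ are both necessary.

**Theorem 1.3** (Optimality, informal version of Theorem 4.1). *For the pure $p$-spin model at any fixed $\beta>0$, with high probability*
$$\lambda_\star(H)=\Theta_p(\beta^{2/p}+\beta).$$
*If $\beta\le1/2$, $h=0$, and $\mu$ is a $\kappa$-strongly log-concave mixture of product measures of any kind, then $\beta\le13p\,(1+\kappa)^{-p/2}$.*

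Since (2) holds pointwise, it applies to $\mu\propto e^H\pi$ for any reference measure $\pi$. Call $\pi$ *$\chi$-bounded* if all its tilts $\pi_y(x)\propto e^{\langle y,x\rangle}\pi(x)$ have covariance at most $\chi I$. Product measures are $1$-bounded. Uniform measures on matroid bases are $4$-bounded.

**Theorem 1.4** (Consequences, informal version of Theorems 5.1, 5.3 and 6.1). *Let $\pi$ be $\chi$-bounded, let $\mu\propto e^H\pi$, and suppose that $\lambda=\mathfrak L(\beta)$ satisfies $\lambda\chi\le1/2$. With probability at least $1-e^{-n}$:*

- *Any entropy factorization that holds for all tilts of $\pi$ holds for $\mu$, up to a factor $1-\lambda\chi$.*
- *If $\pi$ is a product measure, $\mu$ satisfies Bobkov's isoperimetric inequality with an absolute constant.*
- *Algorithm 1 mixes in $O(\log(n/\varepsilon))$ steps. Its field step runs in $\operatorname{polylog}(n/\varepsilon)$ parallel time with $\operatorname{poly}(n/\varepsilon)$ work.*

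We have not optimized the absolute constants, and $C_0$ is large.

### 1.2 Related Work

**Decompositions of spin systems.** The closest earlier result is the quadratic case [BB19]. Genovese, Mikulincer and Piana [GMP26] develop its transfer principles further, again for Ising models. Eldan, Koehler and Zeitouni [EKZ22] decompose Ising models into rank-one models. Mikulincer and Piana [MP24] extend that approach to higher degrees and obtain a spectral gap under an injective norm bound. Their components are low-rank interacting models, and their decomposition depends on a test function. We know of no earlier log-concave decomposition of the $p$-spin model into product measures.

**Functional inequalities for spin glasses.** A spectral gap [ABXY24] and approximate tensorization of entropy [AJKPV24] are known for (1) under conditions polynomial in $p$. That range is wider than ours. By Theorem 1.3, a log-concave decomposition with a uniform constant cannot cover it. Those works use a product reference measure and do not address Gaussian isoperimetry. Chen, Chen and Zhang [CCZ26] prove Bobkov-type inequalities for Ising models under a Dobrushin-type condition. Quadratic models at fixed magnetization are treated in [KSTZ26].

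**Parallel sampling.** For $P\ge3$, the total variation samplers of [Lee23] and [ADH26] have depth $\widetilde O(n^{1/2})$ and $\widetilde O(n^{1/3})$. Algorithm 1 has polylogarithmic depth and allows constrained reference measures. It needs our stronger temperature condition. Its work is polynomial in $1/\varepsilon$, whereas that of [ADH26] is polylogarithmic in $1/\varepsilon$.

### 1.3 Overview of Our Techniques

> **Algorithm 1: RGD for a Hamiltonian with transform $U$**
>
> Sample $X^{(0)}\sim\pi$. For $t=0,\dots,T-1$:
>
> 1. (Field step) Sample $Y$ with density proportional to $\exp(\langle y,X^{(t)}\rangle-U(y))$.
> 2. (Spin step) Sample $X^{(t+1)}\sim\pi_Y$.
>
> Return $X^{(T)}$.

**Running the heat equation backwards.** After rescaling, (2) asks for a function $V$ with small Hessian such that $\mathbb E\,e^{V(u+g)}=e^{F(u)}$ on a dilated cube. Here $F$ is the rescaled Hamiltonian and $g$ is a standard Gaussian vector. So we would like to solve
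$$\partial_tV_t=\tfrac12\Delta V_t+\tfrac12\|\nabla V_t\|^2,\qquad V_0=F,$$
back to time $-1$. This problem is ill-posed, because each order of the Taylor series in $t$ costs two derivatives.

**The Laplacian costs one derivative.** Holomorphic functions on a complex ball are twice as regular in complex tangential directions as in the normal direction [Rud80, §6.4]. All but two of the $n$ terms of the Laplacian can be taken tangential. We use this to show that, on a ball of radius of order $\sqrt n$, the Laplacian behaves like a first-order operator for the first $N\asymp n$ orders.

Nagumo's proof of the Cauchy–Kovalevskaya theorem [Nag42] then gives geometric decay up to order $N$. We truncate there, as in averaging theory [Nei84]. The error is $e^{-N}$, where $N/n$ is a large constant.

**From accurate to exact.** Only $2^n$ equations have to hold. Multilinear interpolation solves them exactly and amplifies the error by about $2^n$, which we can afford.

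**Computing the transform.** At positive times, $\nabla V_t$ is, up to a negligible error, an expectation under a well-conditioned log-concave law. We estimate it at logarithmically many positive times and extrapolate to $t=-1$.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$. On $\mathbb C^n$, $\|\cdot\|$ is the Hermitian norm, $z\cdot w=\sum_iz_iw_i$, and $\Delta=\sum_i\partial^2/\partial z_i^2$. Matrices carry the operator norm. For a homogeneous polynomial $H_p$, let
$$\|H_p\|_*=n^{-1}\sup\{|H_p(z)|:z\in\mathbb C^n,\ \|z\|\le\sqrt n\}.$$
For $f$ on the cube, $\nabla f$ is the gradient of its multilinear extension. We write $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$.

Let $\mathcal I=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric profile. It is concave and nonnegative on $[0,1]$, and $\mathcal I''=-1/\mathcal I$.

### 2.2 Functional Inequalities and Log-Concave Sampling

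A density $\nu\propto e^{-W}$ is *$\kappa$-strongly log-concave* if $W-\kappa\|y\|^2/2$ is convex. It is then a $\kappa^{-1/2}$-Lipschitz image of the standard Gaussian [Caf00]. It therefore inherits the Gaussian Poincaré, log-Sobolev and Bobkov [Bob97] inequalities.

**Theorem 2.1.** *If $\nu$ is $\kappa$-strongly log-concave and $g$ is smooth, then*
$$\operatorname{Var}_\nu g\le\frac{\mathbb E_\nu\|\nabla g\|^2}{\kappa},\qquad \operatorname{Ent}_\nu g\le\frac1{2\kappa}\mathbb E_\nu\frac{\|\nabla g\|^2}{g},\qquad \mathcal I(\mathbb E_\nu g)\le\mathbb E_\nu\sqrt{\mathcal I(g)^2+\frac{\|\nabla g\|^2}\kappa}.$$
*The second inequality is for $g>0$, and the third is for $0\le g\le1$.*

**Theorem 2.2** ([ACV24, Theorem 13]). *Let $\nu\propto e^{-W}$ with $\alpha I\preceq\nabla^2W\preceq3\alpha I$. Suppose we have a starting sample whose law has relative entropy $\operatorname{poly}(n)$ with respect to $\nu$, and a function $s$ with $\|s-\nabla W\|\le\sqrt\alpha\,\varepsilon$ everywhere. Then parallel Langevin Monte Carlo samples $\nu$ to total variation error $\varepsilon$. It uses $\operatorname{polylog}(n/\varepsilon)$ rounds of $\operatorname{poly}(n/\varepsilon)$ evaluations of $s$.*

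### 2.3 Transforms and Mixtures

**Lemma 2.3.** *Let $U$ be a $\lambda$-transform of $H$, let $\pi$ be $\chi$-bounded, and suppose $\lambda\chi<1$. Then $\mu\propto e^H\pi$ equals $\int\pi_y\,\nu(dy)$, where $\nu$ is $(\lambda^{-1}-\chi)$-strongly log-concave.*

*Proof.* Give $(X,Y)$ the joint law proportional to $\pi(x)e^{\langle y,x\rangle-U(y)}$. By (2), $X\sim\mu$. Given $Y=y$, $X$ has law $\pi_y$. The law of $Y$ is $\nu\propto e^{L-U}$, where $L(y)=\log\mathbb E_\pi e^{\langle y,x\rangle}$. Finally, $\nabla^2L=\operatorname{Cov}(\pi_y)\preceq\chi I$. ∎

### 2.4 The Norm of the Disorder

**Lemma 2.4.** *With probability at least $1-e^{-n}$, the model (1) satisfies $\|H_p\|_*\le6p\beta_p$ for all $p$.*

*Proof.* Take $\beta_p=1$ and let $M=n\|H_p\|_*$. By homogeneity, $|H_p|\le eM$ on the ball of radius $(1+1/p)\sqrt n$. By Cauchy's estimate, $H_p$ is $(epM/\sqrt n)$-Lipschitz on the ball of radius $\sqrt n$. So $M$ is at most twice the maximum of $|H_p|$ over a net of mesh $\sqrt n/(2ep)$. There is such a net with at most $(12p)^{2n}$ points.

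At each point, $\mathbb E|H_p(z)|^2\le n$, so $\mathbb P(|H_p(z)|\ge3pn)\le4e^{-9p^2n/4}$. The bound therefore fails for a given $p$ with probability at most $4e^{-pn}$. Sum over $p\ge2$. ∎

## 3 An Exact Transform for the $p$-Spin Model

This section proves the following.

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $H=\sum_{p=2}^PH_p$, where $H_p$ is a real homogeneous polynomial of degree $p$. Let $\lambda>0$ satisfy*
$$K^p\|H_p\|_*\le\min\{\lambda,\lambda^{p/2}\}\qquad\text{for all }p.$$
*Then $H$ has a smooth $\lambda$-transform with $\lambda^{-1}I\preceq\nabla^2U\preceq3\lambda^{-1}I$.*

Since $6p\le4^p$, Lemma 2.4 then gives Theorem 1.2 with $C_0=4K$. We derive Theorem 3.1 from a spectral condition on a complex ball.

**Theorem 3.2.** *There are absolute constants $\eta_0,C_1>0$ with the following property. Let $\sigma>0$ and $0<\eta\le\eta_0$. Let $H$ be a real polynomial such that*
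$$\|\nabla^2H(z)\|\le\eta\sigma^2\qquad\text{for all }z\in\mathbb C^n\text{ with }\|z\|\le10^4\max\{1,\sigma^{-1}\}\sqrt n.$$
*Then (2) holds for a smooth $U$ with $\|\sigma^2\nabla^2U-I\|\le C_1\eta+e^{-n}\le1/2$ on all of $\mathbb R^n$.*

Adding an affine function to $H$ only translates $U$ and shifts it by a constant. We may therefore assume $H(0)=0$ and $\nabla H(0)=0$. Set
$$F(u)=H(u/\sigma),\qquad \ell=\max\{1,\sigma\},\qquad\rho=10^4\ell\sqrt n,\qquad N=\lfloor10^{-4}\rho^2\rfloor.$$
We take $\eta_0\le10^{-8}$. Then
$$N\ge10^4n,\qquad10^4N\le\rho^2\le2\cdot10^4N,\qquad\eta\rho^2\le N/1000.\tag{3}$$
On the complex ball of radius $\rho$ we have $\|\nabla^2F\|\le\eta$, $\|\nabla F\|\le\eta\rho$ and $|F|\le\eta\rho^2$.

### 3.1 Cauchy Estimates in High Dimension

Let $d(z)=1-\|z\|^2/\rho^2$. For a scalar or vector-valued polynomial $f$ and $0\le k\le N$, define
$$[f]_k=\sup\{d(z)^k\|f(z)\|:\ z\in\mathbb C^n,\ d(z)\ge k/(2N)\}.$$

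**Lemma 3.3** (The Laplacian costs one derivative). *For $0\le k<N$,*
$$[\nabla f]_{k+1}\le\frac{3e}{\rho}(k+1)[f]_k,\qquad[\Delta f]_{k+1}\le\frac{74eN}{\rho^2}(k+1)[f]_k.$$
*In the first bound $f$ is scalar. In the second it may be vector-valued.*

*Proof.* Fix $z$ with $d=d(z)\ge(k+1)/(2N)$, and put $s=d/(k+1)\in[1/(2N),1]$. Consider the ball
$$\mathcal B=\{w:\|w\|^2\le\|z\|^2+s\rho^2\}.$$
On $\mathcal B$ we have $d(w)\ge ks\ge k/(2N)$. Hence $\|f(w)\|\le M:=e[f]_kd^{-k}$ there.

For any unit $v\in\mathbb C^n$, the disc $\{z+\zeta v:|\zeta|\le s\rho/3\}$ lies in $\mathcal B$. Cauchy's estimates give
$$\|\partial_vf(z)\|\le\frac{3M}{s\rho},\qquad\|\partial_v^2f(z)\|\le\frac{18M}{s^2\rho^2}.$$
The first of these proves the gradient bound.

Now let $v$ be a real unit vector orthogonal to $\operatorname{Re}z$ and $\operatorname{Im}z$. Then $\|z+\zeta v\|^2=\|z\|^2+|\zeta|^2$. So the larger disc $|\zeta|\le\sqrt s\,\rho$ lies in $\mathcal B$, and
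$$\|\partial_v^2f(z)\|\le\frac{2M}{s\rho^2}.$$
The Laplacian may be computed in any real orthonormal basis. Choose one in which at least $n-2$ vectors are of this kind. Then
$$\|\Delta f(z)\|\le\frac{M}{s\rho^2}\Big(2n+\frac{36}s\Big)\le\frac{74NM}{s\rho^2}.$$
Substituting $1/s=(k+1)/d$ completes the proof. ∎

### 3.2 The Backward Heat Flow

Define real polynomials $F_k$ and $V_t$ by $F_0=F$ and
$$(k+1)F_{k+1}=\tfrac12\Delta F_k+\tfrac12\sum_{i+j=k}\nabla F_i\cdot\nabla F_j,\qquad V_t=\sum_{k<N}t^kF_k.\tag{4}$$

**Lemma 3.4.** *For $0\le k\le N$ and $\|z\|\le\rho/2$,*
$$|F_k(z)|\le\eta\rho^210^{-k},\qquad\|\nabla F_k(z)\|\le\eta\rho\,10^{-k},\qquad\|\nabla^2F_k(z)\|\le5\eta\,10^{-k}.$$
*For real $z$ in this ball and $t\in[-1,1]$,*
$$\big|\partial_tV_t-\tfrac12\Delta V_t-\tfrac12\|\nabla V_t\|^2\big|\le e^{-2N}.\tag{5}$$

*Proof.* Let $a_k=[\nabla F_k]_k/\rho$, so that $a_0\le\eta$. For $i+j=k$ we have $[\nabla F_i\cdot\nabla F_j]_k\le\rho^2a_ia_j$. Take the gradient of the recursion (4) and apply Lemma 3.3. The factors $k+1$ cancel, and for $k<N$ we get
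$$a_{k+1}\le0.0101\,a_k+5\sum_{i+j=k}a_ia_j.$$
The Catalan numbers satisfy $c_k\le c_{k+1}=\sum_{i+j=k}c_ic_j$ and $c_k\le4^k$. Since $0.0101+5\eta\le1/80$, induction gives
$$a_k\le\eta c_k80^{-k}\le\eta\,20^{-k}.$$
This proves the gradient bound wherever $d(z)\ge1/2$, in particular for $\|z\|\le0.7\rho$. Cauchy's estimate with radius $\rho/5$ gives the Hessian bound. The bound on values follows from (4), since
$$|F_{k+1}|\le\tfrac12(5n\eta+\eta^2\rho^2)10^{-k}\le\eta\rho^210^{-k-1}.$$

By (4), the expression inside the absolute value in (5) equals
$$-Nt^{N-1}F_N-\tfrac12\sum_{i,j<N,\ i+j\ge N}t^{i+j}\,\nabla F_i\cdot\nabla F_j.$$
By (3), its absolute value is at most $N^310^{-N}\le e^{-2N}$. ∎

We now cut off $V_t$ so that its bounds hold on all of $\mathbb R^n$. Let $\vartheta(z)=\vartheta_0(\|z\|^2/\rho^2)$, where $\vartheta_0$ is a fixed smooth function with values in $[0,1]$. Choose it so that $\vartheta=1$ for $\|z\|\le\rho/3$ and $\vartheta=0$ for $\|z\|\ge\rho/2$. Then $\|\nabla\vartheta\|=O(1/\rho)$ and $\|\nabla^2\vartheta\|=O(1/\rho^2)$.

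Put $\widetilde V_t=\vartheta V_t$. By Lemma 3.4 there is an absolute constant $C_1$ such that, on $\mathbb R^n$ and for $t\in[-1,1]$,
$$|\widetilde V_t|\le2\eta\rho^2\le N/500,\qquad\|\nabla\widetilde V_t\|\le C_1\eta\rho,\qquad\|\nabla^2\widetilde V_t\|\le C_1\eta.\tag{6}$$
We require $C_1\eta_0\le1/10$.

**Lemma 3.5.** *Let $B$ be a standard Brownian motion in $\mathbb R^n$. Let $-1\le s\le t\le1$ with $t-s\le1$, and let $u\in\mathbb R^n$ with $\|u\|\le\rho/6$. Then*
$$\big|\mathbb E\,e^{\widetilde V_s(u+B_{t-s})}-e^{V_t(u)}\big|\le e^{-N}.$$

*Proof.* Let $\tau$ be the minimum of $t-s$ and the first time at which $\|B_r\|=\rho/6$. Put $M_r=\exp V_{t-r}(u+B_r)$. Up to time $\tau$, Itô's formula, (5) and (6) bound the drift of $M$ by $e^{N/500-2N}$. Hence $|\mathbb EM_\tau-e^{V_t(u)}|\le e^{N/500-2N}$.

Doob's inequality for $e^{\|B_r\|^2/4}$ gives
$$\mathbb P(\tau<t-s)\le2^{n/2}e^{-\rho^2/144}\le e^{-2N}.$$
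Outside this event, $M_\tau=e^{\widetilde V_s(u+B_{t-s})}$. On it, the two differ by at most $e^{N/500}$. The total error is at most $2e^{N/500-2N}\le e^{-N}$. ∎

### 3.3 Proof of Theorem 3.2

Write $\widetilde V=\widetilde V_{-1}$, and define the error
$$E(u)=e^{F(u)}-(2\pi)^{-n/2}\int_{\mathbb R^n}e^{\widetilde V(z)-\frac12(z-u)\cdot(z-u)}\,dz.$$
It is entire because $\widetilde V$ is bounded. By Lemma 3.5 with $s=-1$ and $t=0$, we have $|E|\le e^{-N}$ on the real ball of radius $\rho/6$.

**Step 1: the error is small on a polydisc.** Let $\mathcal D=\{u\in\mathbb C^n:|u_j|\le2\ell\text{ for all }j\}$, and take $u=u'+iu''\in\mathcal D$ with $u',u''$ real. For $|\zeta|\le2$, the point $u'+\zeta u''$ has norm at most $6\ell\sqrt n\le\rho/6$. Its imaginary part has norm at most $4\ell\sqrt n$. Hence
$$|E(u'+\zeta u'')|\le e^{\eta\rho^2}+e^{N/500+8\ell^2n}\le e^{N/100}.$$
For real $\zeta\in[-2,2]$ we have the better bound $e^{-N}$.

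In the upper half-disc of radius $2$, the diameter has harmonic measure $1-\frac4\pi\arctan\frac12>0.4$ as seen from $\zeta=i$. Since $\log|E(u'+\zeta u'')|$ is subharmonic in $\zeta$, we obtain $|E|\le e^{-N/3}$ on $\mathcal D$.

**Step 2: interpolation.** Suppose $f$ is holomorphic and bounded by $1$ on the disc $|w|\le2\ell$. Its affine interpolant at $\pm\sigma$ is
$$\frac{f(\sigma)+f(-\sigma)}2+w\,\frac{f(\sigma)-f(-\sigma)}{2\sigma}.$$
By the Schwarz lemma applied to the odd part of $f$, this is bounded by $2$ on the same disc.

Apply this operation to $E$ in each coordinate in turn. We get a real multilinear polynomial $\bar E$ that agrees with $E$ on $\{\pm\sigma\}^n$ and satisfies $|\bar E|\le2^ne^{-N/3}$ on $\mathcal D$.

**Step 3: an exact preimage of the error.** Let
$$\phi(s)=\sigma e^{1/(2\ell^2)}\frac{\sin(s/\ell)}{\sin(\sigma/\ell)},\qquad\omega(z)=\bar E(\phi(z_1),\dots,\phi(z_n)).$$
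For $g\sim\mathcal N(0,I)$ we have $\mathbb E\,\phi(\pm\sigma+g_j)=\pm\sigma$. By multilinearity and independence,
$$\mathbb E\,\omega(u+g)=E(u)\qquad\text{for }u\in\{\pm\sigma\}^n.\tag{7}$$

Since $\sigma/\ell\le1$ and $\sqrt e/\sin1<2$, the functions $\phi,\phi',\phi''$ are bounded by $2\ell$. For a multilinear polynomial, $w\,\partial_j\bar E$ is half the difference of its values at $u_j=w$ and $u_j=-w$. So $\omega$ and its partial derivatives of order at most two are bounded by $2^ne^{-N/3}$. Therefore
$$|\omega|,\ \|\nabla\omega\|,\ \|\nabla^2\omega\|\le n2^ne^{-N/3}\le e^{-N/4}.\tag{8}$$

**Step 4: the potential.** Put $\psi=\omega e^{-\widetilde V}$. By (6) and (8), each of $|\psi|$, $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ is at most $5\rho^2e^{N/500-N/4}\le e^{-N/5}$. Thus
$$V=\log(e^{\widetilde V}+\omega)=\widetilde V+\log(1+\psi)$$
is well defined and smooth. It satisfies
$$\|\nabla^2V\|\le C_1\eta+3e^{-N/5}\le C_1\eta+e^{-n}.$$
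By (7), $\mathbb E\,e^{V(\sigma x+g)}=e^{F(\sigma x)}=e^{H(x)}$ for every $x\in\{\pm1\}^n$. Substitute $y=\sigma(\sigma x+g)$ and use $\|x\|^2=n$. This gives (2) with
$$U(y)=\frac{\|y\|^2}{2\sigma^2}-V(y/\sigma)+\frac{\sigma^2n}2+\frac n2\log(2\pi\sigma^2).\qquad∎$$

### 3.4 Proof of Theorem 3.1

Take $\sigma^2=\lambda/2$ and $r=10^4\max\{1,\sigma^{-1}\}$. Cauchy's estimate in two variables, with both radii equal to $r\sqrt n/2$, gives
$$\|\nabla^2H_p(z)\|\le16(2r)^{p-2}\|H_p\|_*\qquad\text{for }\|z\|\le r\sqrt n.$$
The hypothesis implies $\|H_p\|_*\le(2/K)^p\sigma^2\min\{1,\sigma\}^{p-2}$. Hence, on this ball,
$$\|\nabla^2H\|\le\sigma^2\sum_{p\ge2}16\,(2/K)^p(2\cdot10^4)^{p-2}\le\eta_0\sigma^2$$
once $K$ is large. Theorem 3.2 gives a $U$ satisfying (2) and $\frac1{2\sigma^2}I\preceq\nabla^2U\preceq\frac3{2\sigma^2}I$. ∎

**Remark 3.6.** Laplace transforms multiply under convolution, and the variance parameters of strongly log-concave densities add [SW14]. Hence
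$$\lambda_\star(H+H')\le\lambda_\star(H)+\lambda_\star(H').$$
After shifting the diagonal of $J$, the Gaussian transform gives $\lambda_\star(\frac12\langle x,Jx\rangle)\le\lambda_{\max}(J)-\lambda_{\min}(J)$. So, with high probability, the model (1) satisfies
$$\lambda_\star(H)\le4\sqrt2\,\beta_2+\mathfrak L(0,\beta_3,\dots,\beta_P)+o(1).$$

## 4 Optimality of the Transform

Here $H=H_p$, $\beta=\beta_p$ and $h=0$. We fix $p$ and $\beta>0$ and let $n\to\infty$. In this section, $\pi_y$ is the product measure with mean $\tanh y$.

**Theorem 4.1.** *With probability $1-o(1)$, the following hold.*

1. *Suppose $\beta\le1/2$ and $\mu=\int\pi_y\,\nu(dy)$. Suppose $\kappa>0$ is such that $\kappa\operatorname{Var}_\nu g\le\mathbb E_\nu\|\nabla g\|^2$ for all bounded smooth $g$. Then $\beta\le13p(1+\kappa)^{-p/2}$. In particular, $\lambda_\star(H)\ge(\beta/(13p))^{2/p}$.*
2. *For any $\beta$, we have $\lambda_\star(H)\ge\beta/7$.*

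Together with Theorem 1.2, this proves Theorem 1.3. For $\beta\le C_0^{-p}$, the upper and lower bounds match up to an absolute constant.

We use a standard second moment estimate. Let $Z=2^{-n}\sum_xe^{H(x)}$.

**Lemma 4.2.** *If $\beta\le1/2$, then with probability $1-o(1)$ we have $\log Z\ge(\beta^2/2-o(1))n$ and $\|\mathbb E_\mu x\|^2=o(n)$.*

*Proof.* With $R=\langle x,x'\rangle/n$, we have $\mathbb EH(x)H(x')=\beta^2nR^p+O_p(1)$. For independent uniform $x,x'$ we have $\mathbb Ee^{3nR^2/8}\le2$. Since $\beta^2R^p\le R^2/4$, it follows that for $\delta\ge0$,
$$\mathbb E\big[Z^2\mu^{\otimes2}(|R|\ge\delta)\big]\le O_p(1)\,e^{\beta^2n-\delta^2n/8}.$$
Also $\mathbb EZ=e^{\beta^2n/2+O_p(1)}$. Taking $\delta=0$, the Paley–Zygmund inequality shows that $Z\ge\mathbb EZ/2$ with probability bounded below. Since $\log Z$ is $\beta\sqrt n$-Lipschitz in $G$, Gaussian concentration gives the first claim.

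Markov's inequality now gives $\mu^{\otimes2}(|R|\ge\delta)\to0$ in probability for every $\delta>0$. The second claim follows because $\|\mathbb E_\mu x\|^2/n=\mathbb E_{\mu^{\otimes2}}R$. ∎

*Proof of Theorem 4.1.* (1) The claim is trivial when $\kappa$ is below a positive constant depending on $p$. So assume $\kappa$ is bounded below. Put $m=\tanh y$ and $Q=\|m\|^2/n$. The Poincaré inequality gives
$$\kappa\operatorname{Var}_\nu m_i\le\mathbb E_\nu(1-m_i^2)^2\le1-\operatorname{Var}_\nu m_i,\qquad\operatorname{Var}_\nu Q\le\frac4{\kappa n}.$$
Since $\mathbb E_\nu m=\mathbb E_\mu x$, Lemma 4.2 yields $\mathbb E_\nu Q\le(1+\kappa)^{-1}+o(1)$. Hence $\mathbb E_\nu Q^{p/2}\le(1+\kappa)^{-p/2}+o(1)$.

Nonnegativity of relative entropy gives $\mathbb E_\mu H\ge\log Z$. Since $H$ is multilinear and homogeneous, Lemmas 4.2 and 2.4 give
$$(\beta^2/2-o(1))n\le\mathbb E_\mu H=\mathbb E_\nu H(m)\le6p\beta n\,\mathbb E_\nu Q^{p/2}.$$
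This proves the first assertion. For the second, Lemma 2.3 and Theorem 2.1 show that a $\lambda$-transform with $\lambda<1$ gives such a mixture with $1+\kappa=1/\lambda$.

(2) Let $U$ be a $\lambda$-transform, and put $\Lambda(w)=\log\int e^{\langle y,w\rangle-U(y)}dy$ for $w\in\mathbb R^n$. Then $\Lambda=H$ on the cube. Its Hessian is the covariance of a $\lambda^{-1}$-strongly log-concave law, so $0\preceq\nabla^2\Lambda\preceq\lambda I$.

Let $x$ maximize $H$ on the cube. Averaging $\Lambda$ over the product measure with mean $tx$ gives
$$0\le t^pH(x)-\Lambda(tx)\le\lambda n/2\qquad(0\le t\le1).$$
Using this at $t=0$ and $t=1/2$,
$$\big(\tfrac12-2^{-p}\big)H(x)\le\tfrac12\big(\Lambda(0)+\Lambda(x)\big)-\Lambda(x/2)+\frac{\lambda n}4\le\frac{3\lambda n}8.$$
So $\max H\le3\lambda n/2$. Lemma 4.2 at $\beta=1/2$ gives, after scaling, $\max H\ge(\beta/4-o(1))n$. Hence $\lambda\ge\beta/7$ for large $n$. ∎

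## 5 Functional Inequalities at High Temperature

In this section $H$ is any Hamiltonian with a $\lambda$-transform, $\pi$ is $\chi$-bounded, and $\lambda\chi<1$. We take $\mu$, $\nu$ and $(X,Y)$ from Lemma 2.3, and put $\kappa=\lambda^{-1}-\chi$.

### 5.1 Entropy Factorization

Let $D$ be a Markov kernel from the support of $\pi$ to a finite set. Say that $D$ *contracts at rate $\gamma$ for $\pi$* if
$$D_{\rm KL}(\mu'D\,\|\,\pi D)\le(1-\gamma)D_{\rm KL}(\mu'\,\|\,\pi)\qquad\text{for all }\mu'\ll\pi.$$
Once a transform exists, the argument used for quadratic Hamiltonians in [BB19, CE22] applies.

**Theorem 5.1.**

1. *Each step of Algorithm 1 multiplies the relative entropy with respect to $\mu$ by at most $\lambda\chi$.*
2. *If $D$ contracts at rate $\gamma$ for every $\pi_y$, then it contracts at rate $(1-\lambda\chi)\gamma$ for $\mu$.*

*Proof.* By continuity we may assume $f=d\mu'/d\mu>0$. Put $g(y)=\mathbb E_{\pi_y}f$. Then $\nabla g/g$ is the difference between the means of $f\pi_y/g$ and $\pi_y$.

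Since $\nabla^2L\preceq\chi I$, unit linear functions are $\chi$-subgaussian under $\pi_y$. The variational formula for entropy therefore gives
$$\|\nabla g/g\|^2\le2\chi\operatorname{Ent}_{\pi_y}(f)/g.$$
By Theorem 2.1, $\operatorname{Ent}_\nu g\le(\chi/\kappa)\,\mathbb E\operatorname{Ent}(f\mid Y)$. Since $\operatorname{Ent}_\mu f=\operatorname{Ent}_\nu g+\mathbb E\operatorname{Ent}(f\mid Y)$, we obtain
$$\operatorname{Ent}_\nu g\le\lambda\chi\operatorname{Ent}_\mu f,\qquad\mathbb E\operatorname{Ent}(f\mid Y)\ge(1-\lambda\chi)\operatorname{Ent}_\mu f.\tag{9}$$
The field step maps $\mu'$ to $g\nu$. So (1) follows from (9) and data processing.

For (2), draw $W\sim D(X,\cdot)$, conditionally independent of $Y$ given $X$. Further conditioning decreases expected entropy, so
$$D_{\rm KL}(\mu'\|\mu)-D_{\rm KL}(\mu'D\|\mu D)=\mathbb E\operatorname{Ent}(f\mid W)\ge\mathbb E\operatorname{Ent}(f\mid W,Y)\ge\gamma\,\mathbb E\operatorname{Ent}(f\mid Y).$$
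Now apply (9). ∎

**Corollary 5.2.**

1. *Let $\pi$ be a product measure and $\lambda<1$. Let $S$ be any random block with $\min_i\mathbb P(i\in S)\ge\gamma$. Resampling $S$ from its conditional law under $\mu$ contracts relative entropy by the factor $1-(1-\lambda)\gamma$. For $s$-Glauber dynamics, the factor is $1-(1-\lambda)s/n$.*
2. *Let $\pi$ be uniform on the bases of a matroid of rank $k$, and let $\lambda<1/4$. The down-up walk for $\mu$ contracts relative entropy by the factor $1-(1-4\lambda)/k$. The uniform matroid gives the model at any fixed magnetization.*

*Proof.* For (1), erasing the coordinates in $S$ contracts at rate $\gamma$ for every product measure, by Shearer's inequality.

For (2), the basis generating polynomial is strongly log-concave [ALOV19]. So the indicator vector of a basis has covariance at most $I$ under every tilt, which gives $\chi=4$ in $\pm1$ coordinates. Dropping a uniformly random element contracts at rate $1/k$ for every tilt [CGM21].

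In both cases, apply Theorem 5.1(2), and then data processing to the resampling step. ∎

### 5.2 Gaussian Isoperimetry

**Theorem 5.3.** *Let $\pi$ be a product measure and $\lambda<1$. For every $f:\{\pm1\}^n\to[0,1]$,*
$$\mathcal I(\mathbb E_\mu f)\le\mathbb E_\mu\sqrt{\mathcal I(f)^2+\tfrac2{1-\lambda}\|\nabla f\|^2}.$$
*In particular, let $s_A(x)$ count the neighbors of $x$ across the boundary of a set $A$. Then*
$$\mathbb E_\mu\sqrt{s_A}\ge\sqrt{2(1-\lambda)}\;\mathcal I(\mu(A)).$$

For the uniform measure, inequalities of this form are due to Bobkov [Bob97] and Talagrand [Tal93].

*Proof.* Let $m\in(0,1)$ and $a\in[0,1]$ be distinct. For $t$ between them, concavity gives $\mathcal I(t)\ge\frac{a-t}{a-m}\mathcal I(m)$. By Taylor's formula,
$$\mathcal I(m)+\mathcal I'(m)(a-m)-\mathcal I(a)=\int_m^a\frac{a-t}{\mathcal I(t)}\,dt\le\frac{(a-m)^2}{\mathcal I(m)}.$$
Average this with $a=f$ and $m=\mathbb Ef$. We get $\mathcal I(m)^2\le\mathcal I(m)\,\mathbb E\mathcal I(f)+\operatorname{Var}f$, and hence
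$$\mathcal I(\mathbb Ef)^2\le(\mathbb E\mathcal I(f))^2+2\operatorname{Var}f.$$
For a single spin of any bias, $\operatorname{Var}f\le(\partial_1f)^2$. By Jensen's inequality, the following holds in dimension one:
$$\mathcal I(\mathbb E_{\pi_y}f)\le\mathbb E_{\pi_y}\sqrt{\mathcal I(f)^2+2\|\nabla f\|^2}.\tag{10}$$
It extends to every dimension by induction and Minkowski's inequality, as in [Bob97].

Let $g(y)=\mathbb E_{\pi_y}f$. Then $\partial_ig=\operatorname{Var}_{\pi_y}(x_i)\,\mathbb E_{\pi_y}\partial_if$, so $\|\nabla g\|\le\mathbb E_{\pi_y}\|\nabla f\|$. Apply Theorem 2.1 to $g$, and then use (10) and Minkowski's inequality:
$$\mathcal I(\mathbb E_\mu f)\le\mathbb E_\nu\sqrt{\mathcal I(g)^2+\|\nabla g\|^2/\kappa}\le\mathbb E_\mu\sqrt{\mathcal I(f)^2+(2+1/\kappa)\|\nabla f\|^2}.$$
Finally, $2+1/\kappa\le2/(1-\lambda)$ and $\|\nabla\mathbf 1_A\|^2=s_A/4$. ∎

## 6 Parallel Implementation of Algorithm 1

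We work on a PRAM with unit-cost real arithmetic. We regard $P$ and $\lambda$ as constants, so $\rho^2=O(n)$. The notation is that of Section 3.

**Theorem 6.1.** *Let $H$ satisfy the hypothesis of Theorem 3.1, and let $U$ be the transform constructed there.*

1. *For every $x$ and every $\varepsilon\ge e^{-n}$, the field step can be sampled to total variation error $\varepsilon$ in $\operatorname{polylog}(n/\varepsilon)$ time with $\operatorname{poly}(n/\varepsilon)$ work. This holds at every temperature.*
2. *Let $\pi$ be $\chi$-bounded with $\lambda\chi\le1/2$, and suppose its tilts can be sampled within the same bounds. Then so can $\mu\propto e^H\pi$.*

Part (2) covers product measures, fixed magnetization and spanning trees. In each case the Laplace transform of $\pi$ is computable in parallel, so its tilts can be sampled by [ACV24, Theorem 4].

**Lemma 6.2.** *Let $z\in\mathbb R^n$ with $\|z\|\le\rho/8$, and let $e^{-N/20}\le\delta\le1$. One can compute $\nabla V_{-1}(z)$ to within $\delta$, with failure probability $\delta'$, in $\operatorname{polylog}(n/\delta\delta')$ time with $\operatorname{poly}(n/\delta\delta')$ work.*

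*Proof.* For $0<t\le1$, let $\Psi_t(z)=\log\mathbb Ee^{\widetilde V_0(z+B_t)}$. Let $\xi$ have density proportional to $\exp(\widetilde V_0(w)-\|w-z\|^2/(2t))$. Then
$$\nabla\Psi_t(z)=\mathbb E\nabla\widetilde V_0(\xi),\qquad\nabla^2\Psi_t(z)=\mathbb E\nabla^2\widetilde V_0(\xi)+\operatorname{Cov}(\nabla\widetilde V_0(\xi)).$$
On the real ball of radius $\rho/6$, Lemma 3.5 gives $|\Psi_t-V_t|\le2e^{N/500-N}$. By (6), $\|\nabla^2(\Psi_t-V_t)\|\le2\rho^2$ there. A difference quotient with step $e^{-N/2}$ now gives
$$\|\nabla\Psi_t(z)-\nabla V_t(z)\|\le e^{-N/3}.\tag{11}$$

By Lemma 3.4, $\|\nabla V_t(z)\|\le10\eta\rho$ for complex $|t|\le9$. Let $m=\lceil\log_4(3\rho/\delta)\rceil$ and $t_j=j/m$ for $1\le j\le m$. Let $w_j$ be the Lagrange weights for extrapolating from these nodes to $-1$. Hermite's remainder formula on the circle $|t|=9$ gives
$$\Big\|\nabla V_{-1}(z)-\sum_jw_j\nabla V_{t_j}(z)\Big\|\le\tfrac98\cdot10\eta\rho\,(2/8)^m\le\delta/3.$$
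The weights satisfy
$$\sum_j|w_j|\le\sum_j\frac{(2m)^{m-1}}{(j-1)!\,(m-j)!}\le(4e)^m\le(12\rho/\delta)^2.$$
By (11), replacing each $\nabla V_{t_j}$ with $\nabla\Psi_{t_j}$ adds an error of at most $\delta/3$.

It remains to estimate each $\nabla\Psi_{t_j}(z)$ to accuracy $1/\operatorname{poly}(n/\delta)$. The function $\widetilde V_0=\vartheta F$ is explicit, and its gradient is bounded by $\rho$. Theorem 2.2 samples $\xi$, starting from $\mathcal N(z,t_jI)$, whose relative entropy is at most $2\sup|\widetilde V_0|\le N$. Average $\nabla\widetilde V_0$ over $\operatorname{poly}(n/\delta\delta')$ independent samples, drawn in parallel. ∎

*Proof of Theorem 6.1.* (1) With $y=\sigma z$, the target density is proportional to $\exp(V(z)-\|z-\sigma x\|^2/2)$. Replace $V$ by
$$\widehat V(z)=V_{-1}(0)+\vartheta(4z)\big(V_{-1}(z)-V_{-1}(0)\big).$$
As in (6), $|\widehat V|\le N/500$. Taking $\eta_0$ small enough, we also have $\|\nabla^2\widehat V\|\le1/2$.

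The function $\widehat V$ equals $\widetilde V$ on the ball of radius $\rho/12$. The complement of this ball has $\mathcal N(\sigma x,I)$-measure at most $e^{-2N}$. Together with (8), this shows that the replacement changes the target by at most $e^{-N/5}$ in total variation.

The gradient of $\widehat V$ vanishes for $\|z\|\ge\rho/8$. Elsewhere it is determined by $\nabla V_{-1}(z)$ and by
$$V_{-1}(z)-V_{-1}(0)=\int_0^1\langle\nabla V_{-1}(sz),z\rangle\,ds.$$
Lemma 6.2 and a parallel Riemann sum compute both. We then apply Theorem 2.2, starting from $\mathcal N(\sigma x,I)$.

That theorem asks for a fixed, uniformly accurate gradient oracle. To supply one, round each query to a fine grid. Give each grid point an independent seed, drawn on first use. If all failed estimates were replaced by exact values, the oracle would be uniformly accurate for every choice of seeds. The actual run differs from this ideal run only when a queried estimate fails. A union bound controls that event.

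(2) We have $D_{\rm KL}(\pi\|\mu)\le2\max|H|\le2\lambda n$. By Theorem 5.1(1) and Pinsker's inequality, $T=O(\log(n/\varepsilon))$ exact steps give error $\varepsilon/2$. Run each of the $2T+1$ sampling operations with error $\varepsilon'=\varepsilon/(4T+2)$.

If $\varepsilon'<e^{-n}$, then $e^{2\lambda n}=\operatorname{poly}(n/\varepsilon)$. In that case, parallel rejection sampling from $\pi$ meets the stated bounds. ∎
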